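# Optimal rates and Gumbel limits for stationary Kumaraswamy ARMA models with the log-log link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how accurately the coefficients of a Kumaraswamy autoregressive moving average (KARMA) model with the log-log link can be estimated. We consider models without covariates, with known endpoints and initial values, under a contraction condition and a sign condition. In every order these conditions describe a nonempty open set of causal, invertible models with an ergodic stationary solution. On this set, the conditional maximum likelihood estimator over a compact parameter space has error at most $\exp(-n^c)$ with probability tending to one. A lower bound for arbitrary estimators matches the logarithm of the error up to powers of $\log n$. For first-order models the best exponent $c$ is explicit and can exceed one. For almost every coefficient vector in the set, Wald's $z$ statistics have Gumbel limits up to sign, and likelihood ratio statistics have parameter-free limits that are not chi-squared. The nominal 95% interval then has limiting coverage 86.8%. Averaged over a ball of parameters, the best coverage that any estimator can achieve with an interval of that width is about 90.5%.

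*Keywords:* ARMA, Double bounded data, Kumaraswamy distribution, Lower bound, Nonregular estimation

## 1. Introduction

The distribution of Kumaraswamy (1980) is a common model for hydrological variables confined to an interval. Its median has a closed form, which makes it convenient for regression (Mitnik and Baek, 2013). Building on Benjamin et al. (2003) and Rocha and Cribari-Neto (2009), Bayer, Bayer and Pumi (2017) let this median follow an ARMA recursion through a link function, such as the logit, probit or log-log. They called the result the KARMA model.

Their Theorem 3.1 states that the conditional maximum likelihood estimator (CMLE) is consistent and asymptotically normal. From it they derive normal confidence intervals and chi-squared tests. The theorem assumes that the design vectors, which contain past linked observations and errors, stay in a compact set. For a link onto the real line these variables are unbounded. It is therefore important to know whether compactness can be replaced by stationarity and moment conditions.

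Stationarity of related models was studied by Woodard et al. (2011) and Zheng et al. (2015). Recent extensions keep the regular likelihood framework. For instance, Saulo et al. (2026) state $\sqrt n$-normality under high-level regularity conditions, and Mishra et al. (2026) again list the log-log among the available links.

We show that for this link compactness cannot be replaced by stationarity and moments of any fixed order. On an open set of coefficients we find the optimal rate of estimation. Almost everywhere on that set we also find the limit laws, and we prove that no other estimator can restore the coverage promised by the normal 95% interval.

The mechanism is as follows. When the linear predictor $\eta_t$ is large and positive, the noise acts multiplicatively, and this creates power tails as in Kesten (1973) and Goldie (1991). A negative autoregressive weight carries these tails to the negative side, where the noise has size only $e^{\eta_t}$. A few observations then hold almost all the information, much as the largest term dominates the sums studied by Darling (1952).

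Fast rates are known in other settings. They are exponential in explosive autoregressions (Anderson, 1959) and polynomial in autoregressions with regularly varying, infinite-variance noise (Davis et al., 1992). The closest mechanism is that of Sarantsev (2026), who obtains rates such as $n$ and $n^2$ in smooth variance mixtures with infinite Fisher information. In our setting the dynamics is ergodic, the data may have any prescribed number of moments on the link scale, and the rate beats every power of $n$.

Section 2 gives the model and the assumptions. Section 3 contains the main results, Section 4 works out first-order models, and Section 5 concludes. All proofs are in the Appendix.

## 2. The model

We take the endpoints to be $0$ and $1$, use no covariates, and write $\nu$ for the shape parameter that Bayer et al. call $\varphi$. Let $g(y)=-\log(-\log y)$, and let $\mathcal F_t$ be the history up to time $t$. The KARMA$(p,q)$ model is
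$$P(Y_t>y\mid\mathcal F_{t-1})=(1-y^\nu)^{\log(1/2)/\log(1-\mu_t^\nu)},\qquad \eta_t=g(\mu_t)=\alpha+\sum_{i=1}^p\phi_iX_{t-i}+\sum_{j=1}^q\theta_jr_{t-j},\tag{1}$$
where $X_t=g(Y_t)$ and $r_t=X_t-\eta_t$. Put $k=p+q\ge1$, $d=k+1$, $\zeta=(\phi,\theta)$, $\xi=(\alpha,\zeta)\in\mathbb R^d$, $b=\log\nu$ and $\gamma=(\xi,b)$. The state is
$$S_t=(X_t,\dots,X_{t-p+1},r_t,\dots,r_{t-q+1})^\top .$$
We assume that $S_0$ is fixed and known, so the conditional likelihood of $Y_1,\dots,Y_n$ is exact.

Define
$$H(x)=-\log\{1-\exp(-e^{-x})\},\qquad Z=\log H,\qquad Z_b(x)=Z(x-b).$$
Let $W_t=\exp\{Z_b(X_t)-Z_b(\eta_t)\}$. By (1), the variables $E_t=W_t\log2$ are independent standard exponentials. Thus $r_t=r(\eta_t,W_t)$, where $r(\eta,w)=Z_b^{-1}(Z_b(\eta)+\log w)-\eta$, and
$$S_t=F_{W_t}(S_{t-1}),\qquad F_w(v)=Av+\alpha\iota_0+r(\alpha+\zeta^\top v,w)\,\iota.\tag{2}$$
Here $A$ is the transition matrix of the recursion with $\alpha=r_t=0$. The vector $\iota$ has ones in the positions of $X_t$ and $r_t$, and $\iota_0$ has a one in the position of $X_t$, when these positions are present.

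Let $\Phi(z)=1-\sum\phi_iz^i$ and $\Theta(z)=1+\sum\theta_jz^j$, and expand
$$\Theta/\Phi=1+\sum_{j\ge1}\psi_jz^j,\qquad \Phi/\Theta=1-\sum_{j\ge1}\pi_jz^j.$$
The parameter space $\Omega$ is the product of a compact set of values of $\xi$ and a compact interval of values of $b$. Throughout $\Omega$, the polynomial $\Theta$ has degree exactly $q$ and no zeros in the closed unit disc. The true parameter is interior to $\Omega$, and we use the following conditions on it.

**(A1)** $\Phi$ has degree $p$, no zeros in the closed unit disc, and no zeros in common with $\Theta$.

**(A2)** $\mathbb E\log L_m<0$ for some $m$, where
$$L_m=\max_{u_i\in\{0,W_i-1\}}\|(A+u_m\iota\zeta^\top)\cdots(A+u_1\iota\zeta^\top)\|.$$

**(A3)** Some $\psi_j$ is positive and some $\pi_j$ is negative.

The limit laws need one more condition. Let $\lambda_0=1$, and let $\lambda_1,\dots,\lambda_k$ be the reciprocals of the zeros of $\Phi\Theta$.

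**(A4)** For some $C$ and all $m\ge1$, the following numbers have modulus at least $e^{-Cm^2}$: the minors of $(\lambda_l^j)_{0\le j\le m,\,0\le l\le k}$, the weights $\psi_1,\dots,\psi_m$, and the differences between any two of these weights. If $p=0$, only weights with index at most $q$ are included.

**Proposition 2.1.** *Among invertible models of any order, (A1)–(A3) define a nonempty open set of vectors $\zeta$, and (A4) holds at Lebesgue-almost every point of it. Given (A1), condition (A2) holds if $\sum_{j\ge1}|\psi_j|<1$. If $q=0$, then (A3) holds exactly when some $\phi_i$ is negative.*

Under (A1)–(A3), recursion (2) has a unique stationary solution $S_t^*$. It is ergodic and attracts $S_t$ geometrically fast (Lemma 2). The rate of estimation is governed by
$$T(x)=P(\|S_0^*\|>x),\qquad a_n=\inf\{x:T(x)\le1/n\}.$$

## 3. Conditional likelihood inference

A bar denotes a candidate parameter, and $\eta_t(\bar\xi)$ is the predictor computed from the data with coefficients $\bar\xi$. Let $\rho(w)=e^w-1-w$. Up to a term free of parameters, the log-likelihood is
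$$\ell(\bar\gamma)=\sum_{t=1}^n\{\log Z'_{\bar b}(X_t)-\rho(w_t(\bar\gamma))\},\qquad w_t(\bar\gamma)=Z_{\bar b}(X_t)-Z_{\bar b}(\eta_t(\bar\xi))+\log\log2.\tag{3}$$
Note that $w_t(\gamma)=\log E_t$. The CMLE $\hat\gamma=(\hat\xi,\hat b)$ is any measurable global maximizer over $\Omega$.

### 3.1. The optimal rate

**Theorem 3.1.** *Assume (A1)–(A3). There are $c,C>0$ such that $n^c\le a_n\le n^C$ for large $n$, and the following hold.*

*(i) With probability tending to one, $\|\hat\xi-\xi\|\le\exp\{-a_n/(\log n)^C\}$.*

*(ii) If $\|\xi_n-\xi\|\le\exp(-a_n\log n)$, then the total variation distance between the laws of the sample under $(\xi,b)$ and $(\xi_n,b)$ tends to zero.*

Take $\xi_n$ at distance exactly $\exp(-a_n\log n)$ from $\xi$. By (ii), no estimator can be within a third of this distance of the truth with probability above $1/2+o(1)$ at both points. So the exponent in (i) is optimal up to powers of $\log n$.

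The negative weight in (A3) is necessary for this behavior.

**Proposition 3.2.** *Assume (A1), and that all $\pi_j\ge0$. Changing $\alpha$ by $o(n^{-1/2})$ changes the law of the sample by $o(1)$ in total variation.*

For autoregressions satisfying (A1) and (A2) we obtain a dichotomy. If no $\phi_i$ is negative, the rate $\sqrt n$ cannot be improved for $\xi$. If one is negative, however slightly, every coefficient is estimated with error $O_P(\exp(-n^c))$.

### 3.2. Confidence intervals and tests

Let $K(\gamma)$ be the conditional Fisher information matrix. As in Bayer et al. (2017), put $\mathrm{se}_j=\{K(\hat\gamma)^{-1}\}_{jj}^{1/2}$ and $z_j=(\hat\xi_j-\xi_j)/\mathrm{se}_j$ for $j\le d$. Let $\tau_1,\tau_2,\dots$ list the times $t\le n$ in increasing order of $\eta_t$, and let $Y_{(d)}$ be the $d$th smallest observation.

**Theorem 3.3.** *Assume (A1)–(A4). Then $(E_{\tau_1},\dots,E_{\tau_d})$ converges in law to a vector of independent standard exponentials, and the following hold.*

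*(i) For every $j\le d$, there is a random sign such that $z_j=\pm\log E_{\tau_d}+o_P(1)$. Moreover,*
$$\log|\hat\xi_j-\xi_j|=-(1+o_P(1))\log\log(1/Y_{(d)}).$$

*(ii) For a true null hypothesis fixing $j$ coordinates of $\xi$, twice the log-likelihood ratio converges in law to $2\sum_{i=1}^j(E_i-1-\log E_i)$.*

*(iii) $\sqrt n(\hat b-b)$ has a nondegenerate centered normal limit.*

The variable $-\log E_1$ is standard Gumbel. All the $z_j$ are driven by the same observation, so asymptotically the $d$ Wald intervals cover or miss together. A likelihood ratio test of one coefficient at the nominal 5% level has limiting size 6.8%.

Another estimator cannot repair the coverage. Put
$$Q(x)=\max_{c\in\mathbb R}P(|\log E_1-c|\le x)=(1-e^{-2x})\exp\Big(-\frac{2x}{e^{2x}-1}\Big).$$

**Theorem 3.4.** *Let $O\subset\Omega$ be an open ball on which (A1)–(A3) hold. For every $j\le d$, every $x>0$ and every sequence of estimators $\tilde\xi_j$,*
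$$\limsup_{n\to\infty}\frac1{|O|}\int_OP_\gamma\big(|\tilde\xi_j-\xi_j|\le x\,\mathrm{se}_j\big)\,d\gamma\le Q(x).$$
*A shifted CMLE attains the limit $Q(x)$ at almost every $\gamma\in O$.*

Since $Q(x)\to0$ as $x\to0$, no estimator has error $o_P(\mathrm{se}_j)$ throughout $O$. Table 1 evaluates the limits.

*Table 1. Limiting coverage with normal critical values, and the critical value that makes the Wald interval correct.*

| Nominal level | Normal critical value | Wald interval | Best estimator | Correct critical value |
|---|---|---|---|---|
| 0.90 | 1.645 | 0.819 | 0.848 | 2.25 |
| 0.95 | 1.960 | 0.868 | 0.905 | 2.97 |
| 0.99 | 2.576 | 0.927 | 0.965 | 4.60 |

## 4. First-order models

Let $p,q\le1$, and write $\phi,\theta$ for the coefficients, with an absent one set to zero. With $x^\pm=\max(\pm x,0)$, put
$$U=\phi+(\phi+\theta)(W_1-1),\qquad V=U^++\phi^-U^-.$$

**Proposition 4.1.** *Condition (A2) is equivalent to $\mathbb E\log\max(|\phi|,|U|)<0$. Under (A1)–(A3), the equation $\mathbb EV^\kappa=1$ has a unique positive root, and $T(x)=x^{-\kappa+o(1)}$. Hence both bounds in Theorem 3.1 have the form $\exp(-n^{1/\kappa+o(1)})$.*

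**Moments do not restore normality.** For KARMA$(1,0)$ with $-1/2<\phi<0$, conditions (A1)–(A4) all hold, and $\kappa$ solves $(\phi^2/\log2)^\kappa\,\Gamma(1+\kappa)=1$. As $\phi\to0$, we have $\kappa\to\infty$. The design vectors can therefore have finite moments of any prescribed order while Theorem 3.3 applies.

**The rate can be faster than exponential.** Take $\phi=\theta=1/2$. Then $\psi_1=1$, $\pi_2=-1/2$ and $U=W_1-1/2$. The memoryless property and Jensen's inequality give
$$\mathbb E\log\max(\tfrac12,|U|)\le-\log2+\tfrac12\log(1+2/\log2)<0,$$
so (A1)–(A3) hold. Since $\mathbb EV=2^{-1/2}/\log2>1$, we have $\kappa<1$; numerically, $\kappa\approx0.97$. In this causal, invertible and ergodic model, $\|\hat\xi-\xi\|=o_P(e^{-Cn})$ for every $C$.

**The exponent can also be small.** The coefficients $\phi=-0.5$, $\theta=0.25$ were simulated by Bayer et al. with the logit link. With the log-log link they give $V=(1+W_1)/8$ and $\kappa\approx11.8$.

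## 5. Conclusions

Under (A1)–(A3) we have found the optimal rate for the coefficients of a log-log KARMA model, up to logarithmic factors in the exponent. Under (A4) as well, the CMLE is asymptotically determined by fitting the $p+q+1$ smallest observations. Gumbel laws then replace normal ones, and Theorem 3.4 gives the exact limit of what any estimator can do.

The fast rates come from observations extremely close to zero, which rounded data would not record. They are best read as a warning about this link. When $\kappa$ is large the limits may be approached very slowly, and we make no claim about moderate samples. Covariates and unknown initial values are not covered.

## Appendix

Below, $c$ and $C$ are positive constants that may depend on the true parameter, $S_0$ and $\Omega$. "Whp" means with probability tending to one. Put $\delta=1/(2d)$ and $B(w)=1+w+|\log w|$; the variable $B(W_1)$ has an exponential moment. Lemmas 2–4 assume (A1)–(A3).

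### Appendix A. Lemma 1

*(a) We have $0\le-Z''\le Z'$, $|Z^{(j)}|\le CZ'$ for $1\le j\le4$, and $ce^{-x}\le Z'(x)\le C(1+e^{-x})$. Hence, uniformly on $\Omega$, $Z'_{\bar b}\asymp Z'_b$ and*
$$|Z^{(j)}_{\bar b}(X_t)-Z^{(j)}_{\bar b}(\eta_t)|\le C|\log W_t|\quad(0\le j\le3),\tag{4}$$
$$|Z_{\bar b}(x)-Z_{\bar b}(\eta)|\le v\le ce^{-\eta}\ \Longrightarrow\ |x-\eta|\le Cve^\eta.\tag{5}$$

*(b) The derivative $\partial r/\partial\eta$ lies between $0$ and $w-1$, and $|r(\eta,w)-\eta^+(w-1)|\le CB(w)$. Also $|X_t^--\eta_t^-|\le C|\log W_t|$.*

*(c) For $\eta\ge1$, the density of $r(\eta,W_1)$ is at most $C/\eta$.*

*(d) Let $R$ be a polynomial of degree at most $d$ in $r_u,\dots,r_t$, with $\mathcal F_{u-1}$-measurable complex coefficients. Let $R_I$ be the coefficient of a monomial involving only variables with indices in a set $I$, possibly empty. For $c_0\ge0$,*
$$\mathbb E\big[|R|^{-\delta}\mathbf 1\{\eta_i\ge-c_0,\ i\in I\}\mid\mathcal F_{u-1}\big]\le C^{t-u+1}e^{c_0|I|}|R_I|^{-\delta}.\tag{6}$$

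**Proof.** (a) Put $u=e^{-x}$ and $y=e^{-u}$. Then $H'=u/(e^u-1)$ lies in $(0,1)$ and increases with $x$, and
$$-\frac{Z''}{Z'}=1-\frac u{1-y}\Big(1-\frac yH\Big).$$
This is at most one because $y\le H$. It is nonnegative because $(1-y)/u\ge y$ and $y/H\ge1-y$.

Near $-\infty$ we have $Z=-e^{-x}+f_1(y)$, and near $+\infty$ we have $H=x+f_2(u)$, where $f_1,f_2$ are analytic and vanish at zero. These expansions give the remaining bounds. Integration gives (4) and (5).

(b) With $X=\eta+r$,
$$\frac{\partial X}{\partial\eta}=\frac{Z_b'(\eta)}{Z_b'(X)}=w\,\frac{H'(\eta-b)}{H'(X-b)}.$$
This lies between $1$ and $w$, since $Z$ is concave and $H$ is convex. As $H(x-b)=x^++O(1)$, we have $X^+=w\eta^++O(1+w)$. As $Z_b'\ge c$ on $(-\infty,0]$, we have $|X^--\eta^-|\le C|\log w|$.

(c) The density of $r$ is $f(x)=Z_b'(X)f_0(v)$, where $X=\eta+x$, $v=Z_b(X)-Z_b(\eta)$ and $f_0(v)=(\log2)e^v2^{-e^v}$. Thus $f(x)\le H'(X-b)/H(\eta-b)$, which proves (c).

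(d) Since $Z_b'(X)\le Z_b'(\eta)+|v|$, we have $f\le Ce^{\eta^-}$. Moreover $|x|f(x)\le C$ uniformly in $\eta$:

- If $x>0$, then $xZ_b'(X)\le v$ by concavity.
- If $x<0\le\eta$, use $|x|\le\eta+X^-$ and the bound in the proof of (c).
- If $x,\eta<0$, then $|x|Z_b'(\eta)\le|v|$ and $|x|\le C|v|$, so $|x|Z_b'(X)\le|v|+Cv^2$.

For complex $z$, these two density bounds give
$$\mathbb E|r-z|^{-1/2}\le C\min\{|z|^{-1/2},\ e^{\eta^-}(1+|z|)^{-1/2}\}.$$
Factor a polynomial $R$ in one variable and apply Hölder's inequality. This bounds $\mathbb E|R(r)|^{-\delta}$ by $C|R(0)|^{-\delta}$, and also by $Ce^{\eta^-}|R_j|^{-\delta}$ for any coefficient $R_j$. Now integrate out $r_t,\dots,r_u$ in turn, using the second bound for indices in $I$ and the first for the others. ∎

### Appendix B. Lemma 2

*There is $s\in(0,1]$ with $\mathbb EL_m^s\le Ce^{-cm}$. Recursion (2) has a unique stationary solution. It is ergodic, $\mathbb E\|S_0^*\|^s<\infty$, and $\mathbb E\|S_t-S_t^*\|^s\le Ce^{-ct}$. With $\eta^*=\alpha+\zeta^\top S_0^*$, for all large $x$ and all $y\ge1$,*
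$$P(\eta^*\le-xy)\ge cy^{-C}T(x)>0,\qquad T(xy)\le Cy^{-s}T(x).\tag{7}$$
*In particular $T(xy)\ge cy^{-C}T(x)$, $T(a_n)\asymp1/n$, and $n^c\le a_n\le n^C$ for large $n$.*

**Proof.** By Lemma 1(b) and convexity in each $u_i$, the variable $L_m$ bounds the Lipschitz constant of $m$ steps of (2). It has all moments, so (A2) gives $\mathbb EL_m^s<1$ for some $m$ and small $s$. Submultiplicativity gives geometric decay. The backward iterates therefore converge geometrically in $L^s$, to a limit that does not depend on the starting point. This proves the assertions before (7), as in Diaconis and Freedman (1999).

*Reaching large values.* Use a norm with $\|A\|<1$. The map $F_w$ differs by at most $CB(w)$ from the positively homogeneous Lipschitz map
$$v\mapsto Av+(\zeta^\top v)^+(w-1)\iota.$$
Let $\mathcal D_\varepsilon=\{v:\zeta^\top v\ge\varepsilon\|v\|\}$. The homogeneous system allows three moves.

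1. From $\iota$, steps with $w=1$ produce the predictors $\psi_1,\psi_2,\dots$. By (A3) they reach the interior of some $\mathcal D_{\varepsilon_0}$ with $\varepsilon_0>0$.
2. From $\iota$, steps with $w=0$ give $X=0$ whenever the predictor is nonnegative. They therefore produce the predictors $\pi_1,\pi_2,\dots$ up to the first negative one.
3. From $\mathcal D_\varepsilon\setminus\{0\}$, one step with large $w$ gives a direction arbitrarily close to $\iota$ and multiplies the norm by an arbitrarily large factor.

By continuity, moves 1 and 2 work from a small closed cone $\mathcal K$ around $\iota$. All three work with the values of $w$ in small intervals of positive numbers. They then also work for (2), from large states.

Moves 1 and 3 take a large state in $\mathcal K$ back to $\mathcal K$ with at least twice the norm. This takes a fixed number of steps and has probability at least $2^{-C_0}$, for some $C_0$.

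For $\varepsilon\le\varepsilon_0$, let $G(x)=P(S_0^*\in\mathcal D_\varepsilon,\|S_0^*\|>x)$. It is positive by move 1, because $r(\eta,w)\to\infty$ as $w\to\infty$. Apply move 3, then repeated doubling, then move 1 or 2. By stationarity, for large $x$,
$$\min\{G(xy),\,P(\eta^*\le-xy)\}\ge c_\varepsilon y^{-C_0}G(x),\tag{8}$$
where $C_0$ does not depend on $\varepsilon$.

*Comparing $G$ with $T$.* Fix $m_0>\max(C_0,1)$ and put $f(u)=\min(u^{m_0},u^{s/2})$. Then $f(\lambda u)\le\max(\lambda^{m_0},\lambda^{s/2})f(u)$. If $v\notin\mathcal D_\varepsilon$ and $\|v\|\ge1/\varepsilon$, then $\|F_{W_1}(v)\|\le\lambda\|v\|$ with $\lambda=\|A\|+C\varepsilon B(W_1)$. Fix $\varepsilon$ so small that $\mathbb E\max(\lambda^{m_0},\lambda^{s/2})<1$.

Let $U=\|S_0^*\|/x$, $I_1=\mathbb E\min(U^{m_0},1)$ and $I_2=\mathbb E[U^s;U>1]$. By (8), $I_1\ge G(x)\ge cx^{-m_0}$. Stationarity and the choice of $\varepsilon$ give
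$$I_1\le\mathbb Ef(U)\le C\,\mathbb E[f(U);S_0^*\in\mathcal D_\varepsilon]+Cx^{-m_0}.$$
On $\{U\le1\}$, the last expectation is at most $\int_0^1m_0u^{m_0-1}G(ux)\,du\le CG(x)$, by (8). On $\{U>1\}$, it is at most $(G(x)I_2)^{1/2}$. Hence
$$I_1\le CG(x)+C(G(x)I_2)^{1/2}.$$

Now take $m$ with $\mathbb EL_m^s<1$. We have $\|S_m^*\|\le L_m\|S_0^*\|+R$, where $(L_m,R)$ has all moments and is independent of $S_0^*$. Bound $(\|S_m^*\|/x)^s\mathbf 1\{\|S_m^*\|>x\}$ by $L_m^sU^s+R^s$ on $\{U>1\}$, and by $(L_mU+R/x)^{m_0}$ on $\{U\le1\}$. This gives $I_2\le(\mathbb EL_m^s)I_2+CI_1$, so $I_2\le CI_1$.

Together these bounds yield $I_1+I_2\le CG(x)$. Since $G(x)\le T(x)\le I_1$ and $T(xy)\le y^{-s}I_2$, (7) follows from (8). ∎

### Appendix C. Lemma 3

Put $l=\lceil\log^2n\rceil$, $N=l^2$, $h_n=a_n/(\log n)^{3/s}$ and $\mathcal E=\{t\le n:\eta_t\le-h_n\}$. Call $k$ consecutive times a *calm run* if $\eta_t\ge-c_0$ at each of them, where $c_0$ is a large constant.

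*The following hold whp.*

*(a) $\max_{t\le n}\|S_t\|\le a_n\sqrt{\log n}$, $\max_{t\le n}B(W_t)\le C\log n$, and $\mathcal E\subset[\sqrt n,n]$. For fixed $C_1$, at most $(\log n)^{O(1)}$ times $t\le n$ have $|\eta_t|\ge a_n/(\log n)^{C_1}$.*

*(b) For fixed $m$, the set $\mathcal E$ contains $m$ times more than $N$ apart. Every interval of $N$ integers in $[\sqrt n/2,n]$ contains a calm run.*

*(c) Under (A4), $|\eta_t-\eta_{t'}|\ge a_n^{1/2}$ for distinct $t,t'\in\mathcal E$.*

*Moreover, under (A4), $(E_{\tau_1},\dots,E_{\tau_d})$ converges in law to $(E_1,\dots,E_d)$.*

**Proof.** (a) We have $\sup_t\|S_t-S_t^*\|<\infty$ almost surely. The claims follow from (7), union bounds and Markov's inequality.

(b) Let $\tilde S_t$ be obtained by starting (2) from zero at time $t-l$. For $l\le t\le n$, the vectors $S_t$, $S_t^*$ and $\tilde S_t$ are within distance one of each other, outside an event of probability $Cne^{-cl}$. Values of $\tilde S_t$ at times at least $l$ apart are independent.

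By (7), $\alpha+\zeta^\top\tilde S_t\le-2h_n$ has probability at least $c(\log n)^3/n$. An interval of length proportional to $n$ contains $cn/l$ independent trials, so it meets $\mathcal E$ whp. Use $m$ well separated intervals.

For large $c_0$, an interval of length $N$ contains at least $l/3$ independent trials for a calm run, each with success probability at least $1/2$. Since $n2^{-l/3}\to0$, (b) follows.

(c) We have $\eta_t=m_t+\sum_{j<t}\psi_jr_{t-j}$, with $m_t$ bounded and nonrandom. Take $J=\lceil C\log\log n\rceil$, or $J=q$ if $p=0$. By (a), the terms with $j>J$ contribute $o(h_n)$. So each $t\in\mathcal E$ has some $u\in[t-J,t-1]$ with $|r_u|\ge ch_n$. By Lemma 1(b), this forces $\eta_u\ge h_n/\log^2n$.

List the times with this last property as $u_1<u_2<\cdots$. They are predictable, and by (a) only the first $(\log n)^{O(1)}$ matter.

Consider $t'<t$ in $\mathcal E$, and write $t=u_i+j$ with $1\le j\le J$. Either $t'=u_i+j'$ with $1\le j'<j$, or $t'=u_{i'}+j'\le u_i$ with $i'<i$ and $j'\le J$. Fix these indices, and condition on $u_i=u$ and $\mathcal F_{u-1}$.

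Then $\eta_t-\eta_{t'}$ is affine in $r_u,\dots,r_{t-1}$. The coefficient of $r_u$ is $\psi_j-\psi_{j'}$ or $\psi_j$, and has modulus at least $e^{-CJ^2}=n^{-o(1)}$. Integrate out the later variables by (6) with $I$ empty, and then $r_u$ by Lemma 1(c). This gives
$$\mathbb E|\eta_t-\eta_{t'}|^{-\delta}\le n^{o(1)}a_n^{-\delta}.$$
Markov's inequality and a union bound over the indices prove (c).

For the last assertion, take two independent copies $(W_t')$ and $(W_t'')$ of the noise sequence. Generate the model with $W_t=W_t''$ when $\eta_t\le-h_n$, and $W_t=W_t'$ otherwise. The choice is predictable, so the law is unchanged.

Let $S_t'$ be driven by $(W_t')$ alone. By (5), whp each substitution perturbs the state by at most $Ce^{-h_n}\log n$. By Lemma 2, whp all compositions of consecutive maps $F_{W_t'}$, $t\le n$, have Lipschitz constant at most $n^C$. Telescoping gives $\max_{t\le n}\|S_t-S_t'\|\to0$ in probability.

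By (b) and (c), whp $\tau_1,\dots,\tau_d$ lie in $\mathcal E$ and equal the corresponding times for $S'$. Those times are independent of $(W_t'')$, which proves the assertion. ∎

### Appendix D. Lemma 4

Define $D_t(\bar\theta)=(1,S_{t-1}^\top)^\top-\sum_j\bar\theta_jD_{t-j}(\bar\theta)$, with $D_t(\bar\theta)=0$ for $t\le0$. Subtracting the recursions for $\bar\xi$ and $\xi$ gives the exact identity
$$\eta_t(\bar\xi)-\eta_t=(\bar\xi-\xi)^\top D_t(\bar\theta).\tag{9}$$
Whp, $D_t(\bar\theta)$ and its first two derivatives are bounded by $n^C$, for $t\le n$ and uniformly on a neighborhood of $\Omega$.

*The following hold whp.*

*(a) For any $5d^2$ times $t_i\in[\sqrt n,n]$ more than $N$ apart, any unit vector $v$ and any $\bar\theta$ allowed by $\Omega$,*
$$\max_i|v^\top D_{t_i}(\bar\theta)|\ge\exp(-\log^5n).$$

*(b) Under (A4), every minor of the matrix with rows $D_t(\theta)^\top$, $\sqrt n\le t\le n$, has modulus at least $\exp(-\log^{10}n)$.*

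**Proof.** Let $\mathcal C_t$ be the event that $[t-N,t-1]$ contains a calm run.

(a) Write $v=(v_0,v')$. The first coordinate of $D_t(\bar\theta)$ tends to $1/\bar\Theta(1)$ uniformly. This settles the case $\|v'\|\le n^{-C_1}$, for $C_1$ large, so assume the contrary.

Apart from a nonrandom term, $v^\top D_t(\bar\theta)=\sum_{j<t}c_jr_{t-j}$, where
$$\sum_{j\ge1}c_jz^j=\frac{\Theta(z)\sum_{i=1}^pv_iz^i+\Phi(z)\sum_{i=1}^qv_{p+i}z^i}{\Phi(z)\bar\Theta(z)}.\tag{10}$$
By (A1), the map from $v'$ to the numerator is a bijection onto the polynomials of degree at most $k$ vanishing at zero. Hence $\max_{j\le k}|c_j|\ge c\|v'\|$.

The $c_j$ satisfy a recurrence of order $k$. It can be run backward with bounded coefficients, because the leading coefficient of $\Phi\bar\Theta$ is bounded away from zero. So any $k$ consecutive terms among $c_1,\dots,c_N$ include one of modulus at least $e^{-CN}$.

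Put $\varepsilon=\exp(-\log^5n)$. Summing (6) over the positions of a calm run gives
$$P\big(|v^\top D_t(\bar\theta)|\le2\varepsilon,\ \mathcal C_t\mid\mathcal F_{t-N-1}\big)\le e^{CN}\varepsilon^\delta.$$
By successive conditioning, these events occur at all $5d^2$ times with probability at most $e^{CN}\varepsilon^{5d/2}$.

Take a net of pairs $(v,\bar\theta)$ with mesh $\varepsilon n^{-C}$ and at most $(n^C/\varepsilon)^{2d}$ points. The union bound over the net and the times is $e^{CN}\varepsilon^{d/2}\to0$. Lemma 3(b) and the derivative bound complete the proof.

(b) By (A4) the $\lambda_i$ are distinct. Partial fractions in (10) give $D_t(\theta)=\Upsilon V_t+O(e^{-ct})$, where $\Upsilon$ is a fixed invertible complex matrix and
$$V_{t,0}=1,\qquad V_{t,i}=\sum_{j=1}^{t-1}\lambda_i^{j-1}r_{t-j}\quad(1\le i\le k).$$
Every minor is, up to sign, a determinant of some coordinate vectors and some vectors $D_t(\theta)$. The error $O(e^{-c\sqrt n})$ is negligible. It therefore suffices to bound from below exterior products $\omega_0\wedge V_{t_1}\wedge\dots\wedge V_{t_m}$ of degree $d$, where $\omega_0$ ranges over finitely many fixed nonzero multivectors. We use the maximum norm on coordinates.

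Split the increasing sequence of times into clusters at gaps larger than $N$. Consider one cluster, relabeled $t_1<\dots<t_j$, and put $u=t_1-N$. The product $\omega$ of all earlier factors is $\mathcal F_{u-1}$-measurable, and so is $V_u$. Suppose that $\omega\ne0$ and $\|V_u\|\le n^C$.

Choose an index set $I_0$ with $|\omega_{I_0}|=\|\omega\|$, and a set $I$ of $j$ indices disjoint from $I_0$. Let $R$ be the coordinate of $\omega\wedge V_{t_1}\wedge\dots\wedge V_{t_j}$ indexed by $I_0\cup I$. It is a polynomial of degree at most $d$ in $r_u,\dots,r_{t_j-1}$.

Fix a possible position $[\sigma-k,\sigma-1]\subset[u,t_1-1]$ of a calm run, and set the variables outside it to zero. Then $V_{t,i}=\lambda_i^{t-\sigma}y_i$ for $t\ge\sigma$. Here $y_0=1$, and $(y_1,\dots,y_k)$ is an invertible affine function of the $k$ remaining variables. Its linear part is a fixed Vandermonde matrix, and its constant part is at most $n^C$.

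As a polynomial in $y$, the restricted $R$ contains the monomial $\prod_{i\in I}y_i$ with coefficient
$$\pm\,\omega_{I_0}\det(\lambda_i^{t_h-\sigma})_{i\in I,\,h\le j}.$$
No other index set of size $j$ produces this monomial. By (A4), the coefficient has modulus at least $e^{-CN^2}\|\omega\|$. Returning to the variables $r_{\sigma-k},\dots,r_{\sigma-1}$ changes the largest coefficient by a factor at most $n^C$.

By (6), the event $\{|R|\le\varepsilon\|\omega\|\}\cap\mathcal C_{t_1}$ has conditional probability at most $e^{CN^2}\varepsilon^\delta$. Take $\varepsilon=\exp(-\log^9n)$ and sum over the $O(n^d)$ choices of times and clusters. By Lemma 3, whp all the events $\mathcal C_{t_1}$ and $\{\|V_u\|\le n^C\}$ occur. Hence every product has norm at least $c\varepsilon^d$. ∎

### Appendix E. Proofs of Theorem 3.1 and Proposition 3.2

**Proof of Theorem 3.1.** The bounds on $a_n$ are in Lemma 2.

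(i) Suppose $\ell(\bar\gamma)\ge\ell(\gamma)$. Since $Z_{\bar b}'\asymp Z_b'$, equation (3) and the law of large numbers give $\sum_t\rho(w_t(\bar\gamma))\le Cn$, whp and simultaneously for all such $\bar\gamma$.

As $\rho(w)\ge\max(0,|w|-1)$, every $|w_t(\bar\gamma)|$ is at most $Cn$. By (4), so is $|Z_{\bar b}(\eta_t(\bar\xi))-Z_{\bar b}(\eta_t)|$. Then (5) and (9) give
$$|(\bar\xi-\xi)^\top D_t(\bar\theta)|\le Cne^{\eta_t}\qquad(t\in\mathcal E).\tag{11}$$
Lemmas 3(b) and 4(a) yield $\|\bar\xi-\xi\|\le e^{-h_n/2}$.

(ii) Put $\Delta_t=Z_b(\eta_t)-Z_b(\eta_t(\xi_n))$, which is predictable. The log-likelihood ratio is
$$\mathcal L=\sum_t\Delta_t(1-E_t)-\sum_tE_t\rho(\Delta_t).$$
Suppose that $\sum_t\Delta_t^2\to0$ in probability. Stop just before this sum exceeds a small $\varepsilon$. The first stopped sum in $\mathcal L$ has variance at most $\varepsilon$, and the second has mean at most $C\varepsilon$. So $\mathcal L\to0$ in probability, and the total variation distance $\mathbb E(1-e^{\mathcal L})^+$ tends to zero.

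By Lemmas 1(a) and 3(a) and by (9), whp
$$\max_t|\Delta_t|\le n^C\exp\big(Ca_n\sqrt{\log n}-a_n\log n\big),$$
so this criterion applies. ∎

**Proof of Proposition 3.2.** We have $\eta_t=O(1)+\sum_{j<t}\pi_jX_{t-j}$, and $\pi_*=\sum_j\pi_j=1-\Phi(1)/\Theta(1)<1$. Lemma 1(a) gives $e^{-X_t}\le C(1+e^{-\eta_t}+|\log W_t|)$.

Let $m_t=\max(1,\max_{1\le u\le t}\|e^{-X_u}\|_{L^2})$. By Hölder's inequality, $\|e^{-\eta_t}\|_{L^2}\le Cm_{t-1}^{\pi_*}$, and hence $m_t\le Cm_{t-1}^{\pi_*}$. So $\sup_t\mathbb Ee^{-2\eta_t}<\infty$.

Changing $\alpha$ by $\varepsilon_n=o(n^{-1/2})$ changes each predictor by $O(\varepsilon_n)$. Therefore $\mathbb E\sum_t\Delta_t^2\le Cn\varepsilon_n^2\to0$, and the criterion above applies. ∎

### Appendix F. Proof of Theorem 3.3

The first assertion is part of Lemma 3. Put $M_i=-\eta_{\tau_i}$ and $\Lambda=\exp(\log^{11}n)$. We work on the events of Lemmas 3 and 4, so $M_{d+1}\ge h_n$ and $M_i-M_{i+1}\ge a_n^{1/2}$ for $i\le d$. By Lemma 1(b) and (5), $\tau_1,\dots,\tau_d$ are also the times of the $d$ smallest observations, and $X_{\tau_i}=-M_i+o(1)$.

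*Step 1: maximizing over the coefficients.* Let $m\ge1$ coordinates of $\xi$ be free, and fix the others at their true values. Let $D$ be the $m\times m$ matrix with rows $D_{\tau_i}(\theta)^\top$, $i\le m$, restricted to the free coordinates. By Lemma 4(b), $\|D^{-1}\|\le n^C\exp(\log^{10}n)$.

The maximizer of this submodel satisfies (11) and lies within $e^{-h_n/2}$ of $\xi$. Replacing $\theta$ by its estimate therefore changes $D$ negligibly. By (11), the maximizer lies within $\Lambda e^{-M_m}$ of $\xi$.

Let $\mathcal B$ be the ball of radius $\Lambda^3e^{-M_m}$ about $\xi$ in the free coordinates. For $\bar\xi\in\mathcal B$ and $t\notin\{\tau_1,\dots,\tau_m\}$,
$$|w_t(\bar\xi,\bar b)-w_t(\xi,\bar b)|\le n^C\Lambda^3e^{M_{m+1}-M_m}\le\exp(-a_n^{1/3}).$$
Also $|w_t(\xi,\bar b)|\le C\log n$, by (4). Put $R_m(\bar b)=\sum_{i\le m}\rho(w_{\tau_i}(\xi,\bar b))$. Uniformly in $\bar\xi\in\mathcal B$ and $\bar b$,
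$$\ell(\bar\xi,\bar b)=\ell(\xi,\bar b)+R_m(\bar b)-\sum_{i\le m}\rho(w_{\tau_i}(\bar\xi,\bar b))+o(1).\tag{12}$$

On $\mathcal B$, the map $\bar\xi\mapsto(\eta_{\tau_i}(\bar\xi))_{i\le m}$ has Jacobian matrix $D(I+o(1))$. By the contraction principle it is injective, and it attains every displacement of size $O(e^{-M_m}\log n)$ at a point within $\Lambda e^{-M_m}$ of $\xi$. By (5), for each $\bar b$ we can therefore give the $w_{\tau_i}$, $i\le m$, any bounded values.

The last sum in (12) is nonnegative and vanishes when these values are zero. So the profile log-likelihood is $\ell(\xi,\bar b)+R_m(\bar b)+o(1)$ on $\mathcal B$, and $w_{\tau_i}\to0$ at the maximizer for $i\le m$. The formula for the profile also holds for $m=0$, with $R_0=0$.

*Step 2: the shape parameter.* By (4) and tightness of the $\log E_{\tau_i}$, both $R_m$ and its derivative are uniformly $O_P(1)$.

The summands of $\ell(\xi,\bar b)-\ell(\xi,b)$ and their first three derivatives in $\bar b$ are continuous functions of $(\eta_t,W_t,\bar b)$. By Lemma 1(a) they are bounded by $CB(W_t)^C$. Here we use that $w_t(\xi,\bar b)-\log\log2$ has the sign of $\log W_t$. Lemma 2 and the ergodic theorem give uniform laws of large numbers for these summands and derivatives.

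Different shapes give different conditional laws, because the density of $Y_t$ is of order $y^{\nu-1}$ at zero. So the limiting criterion has its unique maximum at $b$. The score in $b$ is a martingale with increments
$$-\frac{Z_b''(X_t)}{Z_b'(X_t)}+(E_t-1)\{Z_b'(X_t)-Z_b'(\eta_t)\}.$$
These tend to $-\infty$ as $X_t\to-\infty$, so their conditional variance is positive. Let $\mathcal J\in(0,\infty)$ be its stationary mean. The martingale central limit theorem and Taylor's formula give, uniformly for bounded $h$,
$$\ell(\xi,b+h/\sqrt n)-\ell(\gamma)=hU_n-\mathcal Jh^2/2+o_P(1),\qquad U_n\Rightarrow N(0,\mathcal J).$$

The maximizing value of $\bar b$ maximizes $\ell(\xi,\cdot)$ up to $O_P(1)$. It is therefore consistent. Since the second derivative is at most $-cn$ near $b$ whp, it is $\sqrt n$-consistent. On that scale $R_m$ varies by $o_P(1)$.

Consequently $\sqrt n(\hat b-b)=U_n/\mathcal J+o_P(1)$, which proves (iii). The maximum of the submodel is
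$$\ell(\gamma)+\frac{U_n^2}{2\mathcal J}+\sum_{i\le m}\rho(\log E_{\tau_i})+o_P(1).$$
Comparing $m=d$ with $m=d-j$ proves (ii).

*Step 3: the $z$ statistics.* Take $m=d$. By Lemma 4(b), every entry of $D^{-1}$ has modulus between $1/\Lambda$ and $\Lambda$. For $\bar\xi\in\mathcal B$, replace the rows of $D$ by $D_{\tau_i}(\bar\theta)^\top$ or by $\nabla\eta_{\tau_i}(\bar\xi)^\top$. Each entry of the inverse then changes only by a factor $1+o(1)$.

Put $G_i=Z_b'(\eta_{\tau_i})\asymp e^{M_i}$ and $\sigma_j=(D^{-1})_{jd}/G_d$. Suppose that $\bar\xi\in\mathcal B$, that $\bar b=b+o_P(1)$, and that the $w_{\tau_i}(\bar\gamma)$ are bounded. Since $\log Z'$ is Lipschitz, (3) and (9) give
$$G_i(\bar\xi-\xi)^\top D_{\tau_i}(\bar\theta)=\log E_{\tau_i}-w_{\tau_i}(\bar\gamma)+o_P(1).$$
When this system is inverted, the terms with $i<d$ are negligible, because $\Lambda^2G_d/G_i\to0$. Thus, uniformly over such $\bar\gamma$,
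$$(\bar\xi_j-\xi_j)/\sigma_j=\log E_{\tau_d}-w_{\tau_d}(\bar\gamma)+o_P(1).\tag{13}$$

It remains to evaluate $\mathrm{se}_j$. The score in $\xi$ has increments $(E_t-1)v_t$, where $v_t=Z_b'(\eta_t)\nabla\eta_t$. Evaluated at $\hat\gamma$, the information has blocks
$$K_{\xi\xi}=\sum_t\hat v_t\hat v_t^\top,\qquad K_{\xi b}=\sum_tc_t\hat v_t,\qquad K_{bb}\ge cn\ \text{ whp},$$
with $|c_t|\le C$. The bound on $K_{bb}$ holds because a positive fraction of the predictors lie in a compact set.

Change coordinates linearly so that $\hat v_{\tau_1},\dots,\hat v_{\tau_d}$ become the standard basis. Every other $\hat v_t$ then has norm at most $\exp(-a_n^{1/3})$. So $K_{\xi\xi}=I+o(1)$ and $K_{\xi b}=O(1)$, and the coefficient block of $K^{-1}$ is $I+o(1)$. Changing back,
$$\mathrm{se}_j^2=(1+o_P(1))\sum_i(D^{-1})_{ji}^2/G_i^2=(1+o_P(1))\sigma_j^2.$$
Part (i) follows from (13) at $\hat\gamma$, since $\log|\sigma_j|=-M_d+O(\log\Lambda)$ and $M_d=\log\log(1/Y_{(d)})+o(1)$. ∎

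### Appendix G. Proof of Theorem 3.4

We average over the parameter, as in the classical argument of Pitman (1939). Let $\hat\tau_i$ be the time of the $i$th smallest observation. For $R>0$, define two sets that depend only on the data:
$$\mathcal N=\Big\{\bar\gamma\in\Omega:\ \|\bar\xi-\hat\xi\|\le\Lambda^2e^{X_{\hat\tau_d}},\ \max_{i\le d}|w_{\hat\tau_i}(\bar\gamma)|\le R,\ |\bar b-\hat b|\le R/\sqrt n\Big\},$$
$$\mathcal A=\{\bar\gamma:|\tilde\xi_j-\bar\xi_j|\le x\,\mathrm{se}_j\}.$$

Suppose that the true $\gamma\in O$ satisfies (A4). By Appendix F, $\limsup_nP_\gamma(\gamma\notin\mathcal N)\to0$ as $R\to\infty$. For fixed $R$, whp $\mathcal N\subset O$, and $\bar\xi\in\mathcal B$ throughout $\mathcal N$.

By Step 1, the coordinates $u_i=w_{\tau_i}(\bar\gamma)$ and $h=\sqrt n(\bar b-\hat b)$ map $\mathcal N$ bijectively onto $[-R,R]^{d+1}$. The Jacobian determinant has modulus $(1+o_P(1))\sqrt n\,|\det D|\prod_iG_i$, uniformly.

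By (12), the likelihood on $\mathcal N$ is a function of $h$ times $(1+o(1))\prod_ie^{-\rho(u_i)}$. The function $e^{-\rho}$ is proportional to the density of $\log E_1$. By (13), membership in $\mathcal A$ confines $u_d$ to an interval of length $2x+o_P(1)$.

Hence, for any $Q'>Q(x)/P(|\log E_1|\le R)$, the event
$$\mathcal G=\Big\{\mathcal N\subset O,\quad\int_{\mathcal N\cap\mathcal A}e^{\ell(\bar\gamma)}d\bar\gamma\le Q'\int_{\mathcal N}e^{\ell(\bar\gamma)}d\bar\gamma\Big\}$$
has $P_\gamma$-probability tending to one. This event depends only on the data, so Fubini's theorem gives
$$\int_OP_\gamma(\gamma\in\mathcal N\cap\mathcal A,\ \mathcal G)\,d\gamma\le Q'\int_OP_\gamma(\gamma\in\mathcal N,\ \mathcal G)\,d\gamma\le Q'|O|.$$

Condition (A4) holds almost everywhere. By Fatou's lemma and dominated convergence, the integrals of $P_\gamma(\mathcal G^c)$ and $P_\gamma(\gamma\notin\mathcal N)$ vanish as $n\to\infty$ and then $R\to\infty$. This proves the bound.

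For attainment, let $c_*$ be the maximizer in the definition of $Q(x)$. Compute the sign of $\sigma_j$ from the gradients $\nabla\eta_{\hat\tau_i}(\hat\xi)$, which is correct whp by Step 3. By (13), the estimator $\hat\xi_j-c_*\operatorname{sgn}(\sigma_j)\,\mathrm{se}_j$ has limiting coverage $Q(x)$. ∎

### Appendix H. Proofs of Propositions 2.1 and 4.1

**Proof of Proposition 2.1.** Conditions (A1) and (A3) are open. So is (A2), since it says that the continuous function $\zeta\mapsto\mathbb EL_m^s$ is below one for some $m$ and $s>0$.

Expand the product defining $L_m$, and use $\psi_j=\zeta^\top A^{j-1}\iota$ and $\mathbb E|W_1-1|=1$. This gives
$$\sum_m\mathbb EL_m\le C\sum_{i\ge0}\Big(\sum_j|\psi_j|\Big)^i,$$
which proves the sufficient condition for (A2).

For nonemptiness when $p\ge1$, take $\phi_1<0$ small and the other coefficients much smaller and generic. Then $\pi_1<0<\psi_2$. When $p=0$, do the same with $\theta_1>0$, which gives $\pi_2<0<\psi_1$.

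If $q=0$, then $\pi_j=\phi_j$. Some $\psi_j$ is positive, since otherwise $\Phi=1/(1-\sum|\psi_j|z^j)$ would have infinitely many nonzero coefficients.

We turn to (A4). The weights and their differences are nonzero integer polynomials in $\zeta$ of degree at most $m$. The product of a minor over all permutations of $\lambda_1,\dots,\lambda_k$ is a nonzero symmetric integer polynomial. It is therefore a nonzero integer polynomial in $\zeta$, of degree $O(m)$.

Let $\mathcal Q=[-2^k,2^k]^k$, which contains all causal invertible $\zeta$. Each of these polynomials has supremum at least $e^{-Cm}$ on $\mathcal Q$, because its coefficients are at most $e^{Cm}$ times that supremum. The inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_{\mathcal Q}|R|\le(4k|\mathcal Q|/|\mathcal S|)^{\deg R}\sup_{\mathcal S}|R|$$
for every real polynomial $R$ and every set $\mathcal S\subset\mathcal Q$ of positive measure. So each polynomial has modulus below $e^{-m^2}$ on a set of measure at most $Ce^{-cm}$.

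For each $m$ there are $m^{O(1)}$ such polynomials, and their zero sets are null. All minors are bounded by $d!$ on the causal invertible region. The Borel–Cantelli lemma now gives (A4) almost everywhere. ∎

**Proof of Proposition 4.1.** The matrices in (A2) have rank at most one. Apart from an end factor, the norm of their product is $\prod_i|\phi+(\phi+\theta)u_i|$. This proves the first assertion.

Since $V\le|U|$, we have $\mathbb EV^\beta<1$ for small $\beta>0$. Some $\psi_j=(\phi+\theta)\phi^{j-1}$ is positive, so $V$ is unbounded. Convexity gives the unique root $\kappa$. By Lemma 1(b), with $U_t$ defined from $W_t$,
$$\eta_{t+1}=U_t\eta_t^+-\phi\eta_t^-+O(B(W_t)).$$

Let $0<\beta<\kappa$, and put $f(x)=(x^+)^\beta+c_1(x^-)^\beta$ with $c_1$ slightly larger than $(\phi^-)^\beta$. By dominated convergence, $\mathbb E[f(\eta_{t+1})\mid\eta_t=x]/f(x)$ has limits below one as $x\to\pm\infty$. Hence $\sup_t\mathbb Ef(\eta_t)<\infty$, and $\mathbb E|\eta^*|^\beta<\infty$ by Fatou's lemma. By (7), $T(x)\le Cx^{-\beta}$.

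Let $\beta>\kappa$. Start from a large positive predictor $x$, and let a cycle consist of one step if $U>0$ and two steps otherwise. If $V>0$, the cycle ends at $(V+o(1))x$.

Restrict the noise in the cycle to a large compact set on which $V$ is bounded away from zero, and multiply $V$ by a suitable constant below one. This gives a bounded variable $V'$, equal to zero off that set, with $\mathbb EV'^\beta=1$ and $P(V'=0)>0$. Whenever $V'>0$, a cycle from any $x\ge x_1$ ends at or above $V'x$, for a fixed large $x_1$.

Under the tilted law $V'^\beta dP$, convexity shows that $\log V'$ has positive mean. So, with tilted probability at least $c$, the successive products stay at least one and pass $y$ within $C\log y$ cycles. The overshoot is bounded, so the original probability is at least $cy^{-\beta}$. By stationarity,
$$C(\log y)\,P(\eta^*\ge x_1y)\ge cy^{-\beta}P(\eta^*\ge x_1)>0.$$
Letting $\beta\to\kappa$ from both sides gives $T(x)=x^{-\kappa+o(1)}$, and so $a_n=n^{1/\kappa+o(1)}$. ∎
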